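# Narrow and well-conditioned continuous-time neural networks for linear dynamical systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** Every linear time-invariant (LTI) system can be represented exactly by a dynamic neural network whose horizontal layers are clusters of eigenvalues. That construction controls neither the width of the layers nor the size of the signals they produce, and for some systems no clustering keeps both small. We give an exact construction in which layers may share poles and contain auxiliary poles. For a stable system of order $n$, we define an explicit integral $\mathcal N_k$ of the transfer function and build a network with $O(n+\mathcal N_k)$ neurons per input. Its layers have $O(k)$ neurons, and none has a larger gain than the system itself. A converse shows that this is optimal for every individual single-input system, up to absolute constant factors in size and width. In particular, an amplification by a factor $K$ can always be removed by increasing the width from $k$ to $O(k+\log K)$. We also determine the order of the best worst-case approximation exponent for given size, width and gain. An example shows an exponential reduction in width compared with every clustering of moderate gain.

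## 1. Introduction

Continuous-time neural networks can be computed directly from a mathematical model, without training. Datar, Datar, Dietrich and Schilders [1] carry this out for LTI systems, using the dynamic neural networks (DyNNs) of Meijer [2]. They cluster the eigenvalues of the state matrix, block-diagonalize it, and turn each block into a horizontal layer. Their mapping theorem states that the network has the input-output map of the system. Three challenges remain.

**Challenge 1: Horizontal layers can be as wide as the whole system.** Different layers run in parallel, but the neurons within a layer are solved one after another. The width therefore governs both the sequential work and the number of lateral connections. Well-conditioned block diagonalization is a classical problem [3, 4], and it is NP-hard [5]. Recent work on prescribed sparsity patterns also searches among similarity transformations [6]. We use non-minimal realizations instead.

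**Challenge 2: Narrow layers can produce large signals that cancel in the output.** The experiments in [1] show the weights blowing up as the clusters become smaller. A similar loss of dynamic range occurs in parallel filters, where Bank [7] treats the part caused by polynomial division. The closest result to ours is due to Bao, Yu, Jiang and Li [8]. They convert a diagonal model with parameters of size $c$ into a model of depth $O(\log c)$ with bounded parameters, by writing each large coefficient as a product. This does not bound the signals that cancel. Our construction bounds those signals.

**Challenge 3: There is no criterion for the architectures that a given system admits.** When an error is allowed, a perturbation can make the state matrix diagonalizable with a controlled condition number [9, 10, 11]. This has been applied to state-space models [12], and approximation by simple poles is studied in [13]. We know of no earlier result that determines how many neurons a system requires when both the width and the amplification are limited.

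We call the largest $H^\infty$ norm of a horizontal layer the *gain* of a network, and we normalize the system to have norm one. For a system of order $n$ with $d$ inputs, we prove the following.

1. There is an exact network of width $O(k)$, gain at most $1$ and size $O(d(n+\mathcal N_k))$. Conversely, every exact network of width $k$, gain $K\ge1$ and size $N$ satisfies $n+\mathcal N_{10k}\le182\,NK^{1/(10k)}$ (Theorem 2.7).
2. Any exact network of width $k$, gain $K\geq 1$ and size $N$, including those of [1], can be replaced by one of width $O(k+\log K)$, gain at most $1$ and size $O(dN)$ (Corollary 2.8).
3. The solver defect of each neuron is amplified by a factor $O(k)$, uniformly in time (Theorem 2.9).
4. For a single input, the best worst-case error with $qn$ neurons, width $k\le n/40$ and gain $K\geq1$ is $(Kq^k)^{-\Theta(q)}$ (Theorem 2.10).

Several ingredients are classical. Our splitting formula modifies Vitushkin's localization operator [14]; see [15] for the related problem of bounded separation of singularities. Weighting the Cauchy kernel is a standard device for $\bar\partial$-problems [16], and our auxiliary poles act like equivalent sources in multipole methods [17]. The partition into discs and annuli is in the spirit of Korevaar [18] and uses the farthest-point ordering [19]. Individual layers are Takenaka–Malmquist–Kautz cascades [20].

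Section 2 contains the construction and its analysis, Section 3 gives examples, and Section 4 discusses limitations. Four technical lemmas are proved in Appendix A.

### Notation

- $C$ is a positive absolute constant whose value may change between occurrences. We write $|\cdot|$ for the spectral norm and $x_+=\max(x,0)$.
- $\mathbb L=\{\operatorname{Re}s<0\}$. Area measure is $dA$, and $d\tau=dA/(\operatorname{Re}s)^2$ is hyperbolic area on $\mathbb L$.
- $D(w,r)$ is an open disc, and $aD(w,r)=D(w,ar)$.
- $\mathcal R$ is the set of strictly proper rational matrix functions, with complex coefficients, whose poles lie in $\mathbb L$.
- For $F\in\mathcal R$, $\deg F$ is the degree of the least common denominator of the entries. Poles are counted as roots of this denominator. We set $\|F\|=\sup_{\operatorname{Re}s\ge0}|F(s)|$ and $F^\#(s)=\overline{F(\bar s)}$.
- A *Blaschke product* is a finite product of factors $\beta_\lambda(s)=(s-\lambda)/(s+\bar\lambda)$ with $\lambda\in\mathbb L$. Its modulus is at most $1$ in $\mathbb L$, equal to $1$ on the imaginary axis, and at least $1$ elsewhere.
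- $b_F$ is the product of the $\beta_\lambda$ over the poles of $F$, and $U_F=-\log|b_F|$.

The maximum principle, applied to $b_FF$, gives
$$|F|\le\|F\|\,e^{U_F}\quad\text{in }\mathbb L.\tag{1}$$

## 2. Constructing Narrow Dynamic Neural Networks for LTI Systems

We first reduce the construction of a network to splitting a rational function into bounded pieces of low degree. We then construct such a splitting, prove its optimality, and analyze errors.

### 2.1. Dynamic neural networks

**Definition 1 (DyNN [1]).** A DyNN consists of horizontal layers, each an ordered list of neurons. A neuron has a scalar state $\xi$ that starts from rest and solves a linear ODE of order at most two with constant real coefficients. Its right-hand side is a linear combination of the input $u$, its derivative $\dot u$, and the signals $\xi,\dot\xi$ of earlier neurons in the same layer. The output is a linear combination of $u$ and the signals of all neurons.

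Let $H_l$ be the strictly proper part of the transfer function from $u$ to the contribution of layer $l$ to the output. Put $\hat H=\sum_lH_l$. The equations of a layer are triangular, so a layer with $n_l$ neurons satisfies
$$\deg H_l\le2n_l.\tag{2}$$

**Definition 2 (Size, width and gain).** The *size* of a DyNN is $\sum_ln_l$, its *width* is $\max_ln_l$, and its *gain* is $\max_l\|H_l\|$. The gain is infinite if some $H_l\notin\mathcal R$.

Our lower bounds apply to all DyNNs. Our constructions use only the following layers.

**Definition 3 (Cascade layer).** Let $v_1$ be one component of $u$. In a *cascade layer*, neuron $j$ has one of the forms
$$\begin{aligned}
\dot\xi_j+a_j\xi_j&=a_jv_j,& z_j&=\xi_j,& v_{j+1}&=v_j-2\xi_j,\\
\ddot\xi_j+a_j\dot\xi_j+\omega_j^2\xi_j&=a_jv_j,& z_j&=(\dot\xi_j,\ \omega_j\xi_j)^T,& v_{j+1}&=v_j-2\dot\xi_j.
\end{aligned}\tag{3}$$
Here $a_j>0$, and $a_j<2\omega_j$ in the second case. The layer contributes $\sum_j\phi_jz_j$ to the output. We call the real matrices $\phi_j$ its *output weights*.

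A cascade layer does not use $\dot u$. Apart from the rate $a_j$ of the receiving neuron, its input weights are $1$ and its lateral weights are $-2$.

**Lemma 2.1 (From a sum to a network).** *Let $F_1,\dots,F_L\in\mathcal R$ have $d$ columns, with $\deg F_l\le m$ and $\|F_l\|\le K$. There is a DyNN of cascade layers with $\hat H=\frac12\sum_l(F_l+F_l^\#)$, width at most $m$, gain at most $K$, and size at most $d\sum_l\deg F_l$. Its output weights have norm at most $8mK$. The transfer function from $u$ to any component of any $z_j$ has norm at most $2$.*

*Proof.* See Appendix A.1. ∎

### 2.2. LTI systems and pre-processing

Consider a real system with $d$ inputs,
$$\dot x=\tilde Ax+\tilde Bu,\qquad y=\tilde Cx+\tilde Du,\qquad x(0)=0.$$
Put $H(s)=\tilde C(sI-\tilde A)^{-1}\tilde B$ and $n=\deg H$. Then $n$ is at most the state dimension. We assume that $H\ne0$ and that the eigenvalues of $\tilde A$ lie in $\mathbb L$, and we scale the output so that $\|H\|=1$.

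Stability is only a normalization. For a general system, choose $\alpha$ to the right of the spectrum and apply our results to $H(s+\alpha)$. Then replace $d/dt$ by $d/dt-\alpha$ throughout the network. The result is a DyNN for the original system, with norms taken on $\operatorname{Re}s\ge\alpha$.

A DyNN *represents* $H$ if $\hat H=H$. Every DyNN with the input-output map of the system represents $H$. Conversely, if a network of cascade layers represents $H$, then adding $\tilde Du$ to its output reproduces $y$ for every continuous input.

**Definition 4 (Profile).** For $F\in\mathcal R$ and an integer $k\ge1$, let
$$\mathcal N_k(F)=k\int_{\mathbb L}\big(|F|^{1/k}-2\big)_+\,d\tau .$$

If $\|F\|\le1$, the integrand has compact support in $\mathbb L$. The profile is then finite exactly when all poles have order less than $2k$.

We replace the clustering of eigenvalues by a partition of unity. Let $F$ have norm at most one, finite profile, and poles $\lambda_j$. The partition will be adapted to the measure
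$$\mu=\frac1{4k}\sum_j\delta_{\lambda_j}+\big(|F|^{1/k}-2\big)_+\,\tau .\tag{4}$$
This measure has compact support, and its atoms have mass less than $1/2$.

**Lemma 2.2 (Partition of unity).** *Let $\mu$ be a compactly supported measure on $\mathbb C$ with $1<\mu(\mathbb C)<\infty$ and atoms of mass at most $1/2$. There is a locally finite cover of $\mathbb C$ by discs $D_i=D(w_i,r_i)$ and a smooth partition of unity $\varphi_i\geq0$ with $\operatorname{supp}\varphi_i\subset D_i$. The indices can be divided into $L\le C\mu(\mathbb C)$ groups so that, with $\chi_l$ the sum of the $\varphi_i$ in group $l$:*

1. *$\mu(100D_i)\le1$ for all $i$;*
2. *$|\nabla\chi_l|\le C/r_i$ on $D_i$, and the set $J_l$ of indices with $\nabla\chi_l\not\equiv0$ on $D_i$ has at most $C$ elements;*
3. *$\mu(\operatorname{supp}\chi_l)\le C$.*

*Proof.* See Appendix A.2. ∎

**Lemma 2.3 (Local damping).** *Let $\mu$ be given by (4), and let $D$ be a disc with $\mu(100D)\le1$. There is a Blaschke product $b$ of degree at most $Ck$ such that $bF$ is holomorphic and $|bF|\le1$ on $D\cap\mathbb L$.*

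*Proof.* See Appendix A.3. ∎

**Proposition 2.4 (Splitting).** *Let $F\in\mathcal R$ satisfy $\|F\|\le1$ and $\mathcal N_k(F)<\infty$. Then $F$ is a finite sum of functions $F_l\in\mathcal R$ with*
$$\deg F_l\le Ck,\qquad\|F_l\|\le1,\qquad\sum_l\deg F_l\le C\big(\deg F+\mathcal N_k(F)\big).$$

*Proof.* If $\deg F\le4k$, one term suffices. Otherwise the measure (4) has mass greater than one, and Lemma 2.2 applies. Let $b_i$ be the Blaschke product that Lemma 2.3 gives for $D_i$. For $\operatorname{Re}s>0$, put
$$\Theta(s,w)=\sum_i\varphi_i(w)\frac{b_i(w)}{b_i(s)}\quad(w\in\mathbb L),\qquad\Theta(s,w)=1\quad(w\notin\mathbb L),$$
and define
$$F_l(s)=\chi_l(s)F(s)-\frac1\pi\int_{\mathbb C}\frac{\Theta(s,w)F(w)\,\bar\partial\chi_l(w)}{s-w}\,dA(w).\tag{5}$$

*Norm.* Since $|b_i(s)|\ge1$, we have $|\Theta(s,w)F(w)|\le1$. Also $\int_{D_i}|s-w|^{-1}dA(w)\le2\pi r_i$. Property 2 therefore gives $|F_l(s)|\le C$. The function $\bar\partial\chi_l$ has compact support, so $F_l(s)\to0$ as $s\to\infty$.

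*Sum.* The kernel $\Theta$ does not depend on $l$, and $\sum_l\chi_l=1$. Hence $\sum_lF_l=F$.

*Degree.* Let $P$ be the monic polynomial whose roots are the poles of $F$ in $\operatorname{supp}\chi_l$ and the zeros of the $b_i$ with $i\in J_l$, all with multiplicity. These roots lie in $\mathbb L$, and properties 2 and 3 give $\deg P\le Ck$.

The function $PF$ is holomorphic near $\operatorname{supp}\chi_l$. Since $\bar\partial(1/(\pi s))=\delta_0$, the function
$$E(s)=\chi_l(s)P(s)F(s)-\frac1\pi\int_{\mathbb C}\frac{P(w)F(w)\,\bar\partial\chi_l(w)}{s-w}\,dA(w)$$
is entire. It has polynomial growth, so it is a polynomial. Subtracting it from $PF_l$ gives
$$P(s)F_l(s)-E(s)=\frac1\pi\sum_{i\in J_l}\int_{\mathbb L}\big(\varphi_i\,b_iF\,\bar\partial\chi_l\big)(w)\,\frac{(P/b_i)(w)-(P/b_i)(s)}{s-w}\,dA(w).$$
Each $P/b_i$ is a polynomial, so the right-hand side is a polynomial in $s$. Thus $F_l\in\mathcal R$ and $\deg F_l\le Ck$.

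The total degree is at most $CkL\le C(\deg F+\mathcal N_k(F))$. Finally, divide each $F_l$ into a bounded number of equal parts to make all norms at most one. ∎

### 2.3. Mapping from the LTI system to the DyNN

For the converse, we show that a sum of bounded functions of low degree can be large only on a set of small hyperbolic area.

**Lemma 2.5 (Area of level sets).** *If $b$ is a Blaschke product of degree at most $M$, then for $t>0$*
$$\tau\{-\log|b|>t\}\le\frac{4\pi}{e^{2t/M}-1}\le\frac{2\pi M}t .$$
*The first inequality is an equality for $b=\beta_\lambda^M$.*

*Proof.* This is a classical isoperimetric argument; see Appendix A.4. ∎

**Lemma 2.6 (Sums of narrow pieces).** *Let $F=\sum_lF_l$ with $F_l\in\mathcal R$, $\deg F_l\le k$ and $\sum_l\deg F_l\le M$. Suppose that $\|F\|\le2$ and $\|F_l\|\le K$, where $K\ge1$. Then*
$$\tau\{|F|>Kx^{5k}\}\le\frac{24M}{kx^2}\qquad(x\ge2),\tag{6}$$
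*and $\mathcal N_{5k}(F)\le90MK^{1/(5k)}$.*

*Proof.* We first show that for $G\in\mathcal R$ and $s\in\mathbb L$,
$$|G(s)-G(-\bar s)|\le2\|G\|\sinh U_G(s).\tag{7}$$
Write $b=b_G$ and $c=b(s)$, and assume $c\ne0$. Let $\mathbb E$ be the Poisson average over the imaginary axis at $s$, which is also the Poisson average at $-\bar s$. Then
$$\mathbb E[G]=G(-\bar s),\qquad\mathbb E[Gb]=cG(s),\qquad\mathbb E[Gb(b-c)]=0.$$
Hence $c\,(G(s)-G(-\bar s))=\mathbb E[G\,(b-c)(1-\bar cb)]$. On the axis we have $|(b-c)(1-\bar cb)|=|b-c|^2$, whose average is $1-|c|^2$. This proves (7).

Discard zero terms, and put $U_l=U_{F_l}$, $U=\sum_lU_l$ and $U_*=\max_lU_l$. Summing (7) and using $\sinh t\le te^t$ gives
$$|F|\le2+2KUe^{U_*}\quad\text{in }\mathbb L .$$
Let $m_l=\deg F_l$. Lemma 2.5 and Bernoulli's inequality give
$$\tau\{U_*>k\log x\}\le\sum_l\frac{4\pi}{x^{2k/m_l}-1}\le\frac{4\pi M}{k(x^2-1)},\qquad\tau\{U>kx^2\}\le\frac{2\pi M}{kx^2}.$$
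For $x\ge2$, these bounds add up to at most $24M/(kx^2)$. Outside the two sets, $|F|\le4Kkx^{k+2}\le Kx^{5k}$. This proves (6).

Finally, put $a=K^{1/(5k)}$ and write
$$\mathcal N_{5k}(F)=5k\int_2^\infty\tau\{|F|>x^{5k}\}\,dx .$$
By (1) and Lemma 2.5, the integrand is at most $2\pi M/((5k-1)\log2)\le3M/k$. For $x\ge2a$, it is at most $24Ma^2/(kx^2)$ by (6). The integral is therefore at most $18Ma/k$. ∎

We can now prove the main result.

**Theorem 2.7 (Optimal mapping of an LTI system to a DyNN).** *Let $H$ be the transfer function of a stable real system with $d$ inputs, with $\deg H=n$ and $\|H\|=1$. Let $k\ge1$ be an integer.*

*(a) If $\mathcal N_k(H)<\infty$, there is a DyNN that has the same output as the system for every continuous input and satisfies*
$$\text{width}\le Ck,\qquad\text{gain}\le1,\qquad\text{size}\le Cd\,\big(n+\mathcal N_k(H)\big).$$
*It consists of cascade layers, and its output weights have norm at most $Ck$.*

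*(b) If any DyNN of size $N$, width at most $k$ and gain at most $K$ represents $H$, where $K\ge1$, then*
$$n+\mathcal N_{10k}(H)\le182\,N\,K^{1/(10k)}.$$

*Proof.* For (a), split $H$ by Proposition 2.4 and apply Lemma 2.1. Since $H=H^\#$, the resulting network represents $H$. Add $\tilde Du$ to its output.

For (b), inequality (2) gives $\deg H_l\le2k$ and $n\le\sum_l\deg H_l\le2N$. Apply Lemma 2.6 with $2k$ in place of $k$ and $M=2N$. ∎

Part (a) applies to every system once $k>n/2$, so it contains the existence of an exact representation proved in [1].

To state the optimality, let $d=1$, and let $N^*(k,K)$ be the smallest size of a DyNN that represents $H$ with width at most $k$ and gain at most $K$. The theorem gives, for every $H$ and every $k$,
$$N^*(Ck,1)\le C\big(n+\mathcal N_{10k}(H)\big)\le C^2N^*(k,2^k).$$
Thus the profile determines the achievable sizes and widths up to absolute constant factors.

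**Corollary 2.8 (Removing ill-conditioning).** *Let $H$ be as in Theorem 2.7, and let $K\ge1$.*

1. *If a DyNN of size $N$, width $k$ and gain at most $K$ represents $H$, then so does one of size at most $CdN$, width at most $C(k+\log K)$ and gain at most $1$.*
2. *Suppose that $H=\sum_{j=1}^nR_j/(s-\lambda_j)$ with $|R_j|\le K|\operatorname{Re}\lambda_j|$. Then for every $k\ge1$, $H$ is represented by a DyNN of width at most $Ck$, gain at most $1$ and size at most $CdnK^{1/k}$.*

*Proof.* For the first claim, put $k'=k+\lceil\log K\rceil$. Apply Theorem 2.7(b) with $k'$, and then (a) with $10k'$. For the second, Lemma 2.6 gives $\mathcal N_{5k}(H)\le90nK^{1/(5k)}$, and (a) applies. ∎

If $\tilde A$ has an eigenvector matrix with condition number $\kappa$, then $|R_j|\le\kappa|\tilde B||\tilde C|$. At size $O(dn)$, the width therefore grows only logarithmically with $\kappa$.

### 2.4. Construction algorithm

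**Algorithm 1.** *Input:* a normalized system and an integer $k$ with $\mathcal N_k(H)<\infty$.

1. If $n\le4k$, take $H$ as the only piece and go to step 5.
2. Form the measure (4) and the partition of unity of Appendix A.2.
3. For each of the finitely many indices in $\bigcup_lJ_l$, form the Blaschke product of Appendix A.3.
4. Compute the pieces (5), and divide them into equal parts of norm at most one.
5. Realize the pieces by cascade layers as in Appendix A.1, and add $\tilde Du$ to the output.

The procedure involves no training. It also needs no extreme time scales: the auxiliary poles stay within a factor $Cn$ of the range of the original ones (Appendix A.5).

### 2.5. Error analysis

We first consider errors of the ODE solvers. The estimate in [1] multiplies a Lipschitz constant from neuron to neuron, so its constant can grow exponentially with the width. For our networks, the amplification of each defect is linear in the width.

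**Theorem 2.9 (Solver errors).** *In the network of Theorem 2.7(a), suppose that the computed states start from rest and satisfy (3) with right-hand sides $a_j(v_j+e_j)$. Then for every $T>0$, the computed output $\hat y$ satisfies*
$$\|\hat y-y\|_{L^2(0,T)}\le Ck\sum_j\|e_j\|_{L^2(0,T)},$$
*where the sum runs over all neurons.*

*Proof.* We use the notation of Appendix A.1. The defect $e_j$ reaches the output directly through $P_j/Q_j$, and it changes $v_{j+1}$ through $\theta_j-1$. Its transfer function to the output is therefore
$$P_j/Q_j+(\theta_j-1)G_{j+1}=G_j-G_{j+1}.$$
By (9), this has norm at most $Ck$. Plancherel's theorem and causality give the claim. ∎

Next we allow an approximation error, which removes all dependence on the location and multiplicity of the poles. Define
$$\varepsilon(n,q,k,K)=\sup_H\ \inf_{\hat H}\ \|H-\hat H\| .$$
The supremum is over real single-input $H\in\mathcal R$ with $\|H\|=1$ and $\deg H\le n$. The infimum is over DyNNs of size at most $qn$, width at most $k$ and gain at most $K$.

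**Theorem 2.10 (Size, width, gain and accuracy).** *For $q\ge C$, $K\ge1$ and $1\le k\le n/40$,*
$$(Kq^k)^{-Cq}\le\varepsilon(n,q,k,K)\le(Kq^k)^{-q/C}.$$
*The upper bound holds for all $k\ge1$. It also holds for $d$ inputs, with size $dqn$.*

*Proof of the upper bound.* Let $b=b_H$. For integers $p\ge4$ and $j\ge1$, put $r=1/(Kp^j)$. For $|\eta|\le r$, we use the following variant of Frostman's shift [23]:
$$G_\eta=\frac{Hb^p}{b^p-\eta^p}.$$
Since $|b|\ge1$ outside $\mathbb L$, we have $\|G_\eta-H\|\le2r^p$, and so $\|G_\eta\|\le2$. In $\mathbb L$, the function $Hb$ is holomorphic and bounded by one. Hence $G_\eta\in\mathcal R$, $\deg G_\eta\le pn$, and
$$|G_\eta|\le\frac{|b|^{p-1}}{|b^p-\eta^p|}\quad\text{in }\mathbb L.\tag{8}$$
Replacing $G_\eta$ by $(G_\eta+G_\eta^\#)/2$ does not increase the error. By Lemma 2.1, it suffices to split some $G_\eta$.

*Case $j=1$.* For almost every $\eta$, the roots $w$ of $b^p=\eta^p$ are simple. The partial fraction of $G_\eta$ at $w$ has norm at most $(p|b'(w)||\operatorname{Re}w|)^{-1}$. We average the sum of these norms over the disc $|\eta|<r$. By the area formula, the Cauchy–Schwarz inequality and Lemma 2.5, the average is at most
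$$\frac1{\pi r^2}\int_{|b|<r}\frac{|b'(w)|}{|\operatorname{Re}w|}\,dA\le\frac{(\pi nr^2)^{1/2}}{\pi r^2}\Big(\frac{2\pi n}{\log(1/r)}\Big)^{1/2}\le\frac{2n}r .$$
Fix an $\eta$ with simple roots that satisfies this bound. Divide each partial fraction into the least number of equal parts of norm at most $K$. This gives at most $pn+2n/(rK)=3pn$ pieces of degree one.

*Case $j\ge2$.* Take $|\eta|=r$ and $F=G_\eta/(2K)$. By (8), $|F|\le1/|b|$ at points of $\mathbb L$ with $|b|\ge2r$. Since $2r\le2^{-j}$, the set $\{|F|>2^j\}$ lies in $\{|b|<2^{-j}\}$. The latter set has hyperbolic area at most $Cn/j$.

For $0\le x\le1$ we have $|x-e^{\mathrm it}|\ge|\sin(t/2)|$, and $|\sin(t/2)|^{-1/2}$ is integrable. Thus the average of $|b^p-\eta^p|^{-1/j}$ over $\arg\eta$ is at most $C\max(|b|,r)^{-p/j}$. By (8), the average of $|F|^{1/j}$ at each point is at most $C(Kr)^{-1/j}=Cp$.

Consequently $\mathcal N_j(F)\le Cpn$ for some $\eta$. Apply Proposition 2.4, multiply by $2K$, and divide each piece in two. This splits $G_\eta$ into pieces of degree at most $Cj$ and norm at most $K$, with total degree at most $Cpn$.

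In both cases we obtain a network of gain at most $K$, size at most $C_1dpn$ and error at most $2(Kp^j)^{-p}$, where $C_1\geq1$ is absolute. Its width is at most $1$ if $j=1$, and at most $C_1j$ otherwise. Choose $p=\lfloor q/C_1\rfloor$ and $j=\max(1,\lfloor k/C_1\rfloor)$. For large $q$ we have $p\ge\max(4,\sqrt q,q/(2C_1))$ and $j\ge k/(2C_1)$, which gives the bound. ∎

*Proof of the lower bound.* Take $H=(\beta_{-1}^{-n}-1)/2$. Then $\|H\|=1$ and $b_H=\beta_{-1}^n$. Suppose that an admissible network has $\|H-\hat H\|\le\epsilon$, where $\epsilon>0$. Put
$$T=\log\frac1{8\epsilon},\qquad t=\frac T{4q}.$$
It suffices to show that $t\le C(\log K+k\log q)$. We may therefore assume $t>\max(2\log(8K),14k)$. In particular $\|\hat H\|\le2$.

By (1), $|H-\hat H|\le\epsilon\,e^{U_H+U_{\hat H}}$ in $\mathbb L$. Also $|H|\ge e^{U_H}/4$ wherever $U_H>t$. Hence $|\hat H|>e^t/8$ at almost every point with $U_H>t$ and $U_{\hat H}\le T$. Since $\deg\hat H\le2qn$, Lemma 2.5 gives
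$$\tau\{|\hat H|>e^t/8\}\ge\frac{4\pi}{e^{2t/n}-1}-\frac{4\pi}{e^{4t/n}-1}\ge\frac{2\pi}{e^{2t/n}-1}\ge\frac{\pi n}t\,e^{-2t/n}.$$

Put $\sigma=t/k$, and define $x$ by $Kx^{10k}=e^t/8$. Then $x\ge e^{\sigma/20}\ge2$. By (6), with $2k$ in place of $k$ and $M=2qn$, the same area is at most $24qn/(kx^2)$. Comparing the two bounds and using $n\ge40k$, we obtain
$$e^{\sigma/10}\le x^2\le8q\sigma\,e^{\sigma/20}.$$
Thus $\sigma\le C\log q$. ∎

## 3. Examples

Both examples are analytic.

### 3.1. Poles that cannot be clustered

Let $n\geq3$, $e^{-n}\le\delta\le1/8$ and $z=(s-1)/(s+1)$. Define
$$H=\frac1\gamma\Big(\frac{z^n}{1-\delta z^n}-\frac1{1-\delta}\Big),\qquad\gamma=\frac2{1-\delta^2}\in[2,3].$$
Then $H\in\mathcal R$ is real, $\|H\|=1$, and $H$ has $n$ simple poles. Put $\varrho=\delta^{1/n}$ and $\zeta=e^{2\pi\mathrm i/n}$. The partial fractions belonging to a set $I\subset\{1,\dots,n\}$ of poles add up to
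$$H_I=\frac1{\gamma n\delta}\sum_{j\in I}\Big(\frac1{1-\varrho\zeta^jz}-\frac1{1-\varrho\zeta^j}\Big).$$

*Every clustering is wide or has large gain.* Suppose that distinct layers have no common pole, as happens when the construction of [1] is applied to a minimal realization. Then each layer has transfer function $H_I$ for some $I$.

Let $0<|I|<n$ and $c_m=\frac1n\sum_{j\in I}\zeta^{jm}$. Parseval's identity gives
$$\sum_{m=1}^{n-1}|c_m|^2=\frac{|I|(n-|I|)}{n^2}\ge\frac{n-1}{n^2}.$$
Since $|c_m|=|c_{n-m}|$, some $m$ with $1\le m\le n/2$ has $|c_m|\ge1/n$. The coefficient of $z^m$ in $H_I$ is $\varrho^mc_m/(\gamma\delta)$, so $\|H_I\|\ge1/(3n\sqrt\delta)$. The only alternative is a layer that contains all poles, and it has at least $n/2$ neurons.

*Logarithmic width suffices.* Since $n(1-\varrho)\ge1-\delta$, a single partial fraction has norm at most $2/\delta$. Corollary 2.8 gives an exact network of size $O(n)$, gain at most $1$ and width $O(\log(1/\delta))$.

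*This width is optimal.* On the set $\{|z|^n\ge1/\delta\}$ we have $|H|\ge1/(12\delta)$. This set has hyperbolic area $4\pi/(\delta^{-2/n}-1)\ge n/\log(1/\delta)$. Therefore
$$\mathcal N_k(H)\ge\frac{kn}{\log(1/\delta)}\Big((12\delta)^{-1/k}-2\Big).$$
By Theorem 2.7(b), an exact network of size $N$ and gain at most $1$ has width at least $\log(1/\delta)/(C\log(2+N/n))$.

For $\delta=n^{-2a-2}$, with $a\ge1$ fixed and $n$ large, the comparison is as follows.

| Construction | Size | Width | Gain |
|---|---|---|---|
| One cluster | $\le n$ | $\ge n/2$ | $1$ |
| Any two or more clusters | $\le n$ | any | $\ge n^a/3$ |
| Theorem 2.7 | $O(n)$ | $\Theta(a\log n)$ | $\le1$ |

### 3.2. A repeated pole

For $H=(s+1)^{-n}$, the profile is infinite when $k\le n/2$. This reflects a real obstruction. Some layer of an exact network must have a pole of order at least $n$ at $-1$, and hence at least $n/2$ neurons.

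A small error removes the obstruction. By Theorem 2.10, accuracy $\epsilon$ can be reached with gain at most one in either of two ways:

- with $O(n)$ neurons in layers of width $O(\log(1/\epsilon))$;
- with $O(n\log(1/\epsilon)/\log\log(1/\epsilon))$ neurons and no lateral connections.

The same bounds hold for every normalized single-input system of order $n$. Both are optimal in the worst case, within the range of that theorem.

## 4. Conclusions and Discussion

Assigning each pole to a single horizontal layer can force a choice between very wide layers and very large signals. Overlapping layers with auxiliary poles avoid this choice whenever it can be avoided, and the input-output map remains exact. For single-input systems, one integral of the transfer function determines the possible sizes and widths, up to absolute constants.

### 4.1. Limitations and possible extensions

For $d$ inputs, our upper and lower bounds on the size differ by a factor $d$, because each input is realized separately. We do not know the optimal dependence on $d$.

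The absolute constants are large and have not been optimized. We bound the conditioning of the constructed network, but we have not analyzed the cost or the floating-point stability of Algorithm 1, and we report no numerical experiments. Once the denominators of the layers are fixed, finding numerators of minimal gain is a convex problem. This suggests a route to a practical implementation.

## Appendix A. Proofs of the auxiliary results

### A.1. Proof of Lemma 2.1

Let $G$ be a nonzero column of $(F_l+F_l^\#)/2$, so that $\|G\|\le K$. Its denominator divides the least common multiple of the denominators of $F_l$ and $F_l^\#$. It is therefore a product $Q_1\cdots Q_J$ of $J\le\deg F_l$ monic irreducible real polynomials. Each factor has the form $s+a_j$ or $s^2+a_js+\omega_j^2$, with coefficients as in Definition 3.

We realize $G$ by the corresponding cascade layer. Put $Q_j^*(s)=(-1)^{\deg Q_j}Q_j(-s)$. The transfer function from $v_j$ to $v_{j+1}$ is $\theta_j=Q_j^*/Q_j$, which has modulus one on the imaginary axis. The transfer functions from $v_j$ to the components of $z_j$ are $a_j/Q_j$ in the first-order case, and $a_js/Q_j$ and $a_j\omega_j/Q_j$ in the second-order case. Their norms are at most $1$, $1$ and $2$. The last bound follows from $a_j<2\omega_j$, which gives $|Q_j(\mathrm it)|\ge a_j(\omega_j^2+t^2)/(2\omega_j)$.

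Set $G_1=G$. The polynomials $Q_j^*$ and $Q_{j+1}\cdots Q_J$ are coprime. Bézout's identity therefore gives, successively,
$$G_j=P_j/Q_j+\theta_jG_{j+1}.$$
Here $P_j$ is a real polynomial vector with $\deg P_j<\deg Q_j$, and $G_{j+1}$ is strictly proper with denominator dividing $Q_{j+1}\cdots Q_J$. In particular $G_{J+1}=0$. Define $\phi_j$ by $P_j=a_j\phi_j$ or $P_j=a_j\phi_j(s,\omega_j)^T$, according to the order of the neuron. The layer then has transfer function
$$\sum_j(P_j/Q_j)\,\theta_1\cdots\theta_{j-1}=G.$$

To bound the weights, we use two standard facts [21]. The Hankel norm of a stable rational function is at most its distance, in the supremum norm on the axis, from any proper rational function with all poles in $\operatorname{Re}s>0$. The norm of a strictly proper stable function is at most twice the sum of its Hankel singular values.

The function $G/(\theta_1\cdots\theta_{j-1})-G_j$ is proper and has all its poles in $\operatorname{Re}s>0$. Hence $G_j$ has Hankel norm at most $K$. It is a column of degree at most $2m$, so it has at most $2m$ nonzero Hankel singular values. Thus
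$$\|G_j\|\le4mK,\qquad\|P_j/Q_j\|\le8mK.\tag{9}$$
In the first-order case, $(P_j/Q_j)(0)=\phi_j$. In the second-order case, $(P_j/Q_j)(\mathrm i\omega_j)=\phi_j(1,-\mathrm i)^T$, whose length is the Frobenius norm of $\phi_j$. Hence $|\phi_j|\le8mK$. Using one layer for each $l$ and each column proves the lemma. ∎

### A.2. Proof of Lemma 2.2

*Step 1: marker points.* Call a closed disc *heavy* if its mass is at least one. The radii of heavy discs have a positive lower bound, because otherwise compactness would give an atom of mass at least one.

Choose heavy discs successively. Each must be disjoint from the earlier ones, with radius at most twice the infimum over all heavy discs with that property. The process stops after at most $\mu(\mathbb C)$ steps. Let $S$ consist of two distinct points of $\operatorname{supp}\mu$ from each chosen disc. Then $2\le|S|\le2\mu(\mathbb C)$.

Let $\rho(w)$ be the distance from $w$ to the second nearest point of $S$. This function is $1$-Lipschitz and has a positive lower bound. A heavy disc with center $w$ and radius $r$ meets a chosen disc, and the first one it meets has radius at most $2r$. Hence $\rho(w)\le5r$. It follows that $\mu(D(w,\rho(w)/10))<1$ for every $w$.

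*Step 2: the cover.* Choose a maximal family of points $w_i$ such that the discs $D(w_i,r_i/5)$ are disjoint, where $\rho_i=\rho(w_i)$ and $r_i=\rho_i/1000$. Property 1 follows from Step 1.

By maximality and the Lipschitz bound, the discs $\frac12D_i$ cover $\mathbb C$. If $D_i$ meets $D_j$, then
$$|\rho_i-\rho_j|\le|w_i-w_j|\le\rho_i/100.\tag{10}$$
Comparing areas gives the following packing bound.

**(P)** For $x\in\mathbb C$ and $t>0$, at most $C$ indices satisfy both $t/300\le\rho_i\le300t$ and $|w_i-x|\le300t$.

The cover is locally finite, and each disc meets at most $C$ others. Normalizing smooth bumps that equal one on $\frac12D_i$ gives a partition of unity with $|\nabla\varphi_i|\le C/r_i$. The gradient bound in property 2 then holds for every grouping.

*Step 3: thick indices.* Let $Z_i=\{x\in S:|x-w_i|\le10\rho_i\}$. Call $i$ *thick* if $\operatorname{diam}Z_i>\rho_i/10$, and *thin* otherwise.

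Order $S$ as $x_1,x_2,\dots$ so that each $x_j$ maximizes the distance $\delta_j$ from its predecessors, with $\delta_1=\infty$. The $\delta_j$ are nonincreasing. For any $t>0$, every point of $S$ lies within distance $t$ of some $x_j$ with $\delta_j>t$.

Let $i$ be thick, and take $t=\rho_i/20$. Two points of $Z_i$ are more than $2t$ apart. They are thus within distance $t$ of two distinct points with $\delta_j>t$. The later of these two points satisfies
$$\rho_i/20<\delta_j\le22\rho_i,\qquad|x_j-w_i|\le11\rho_i .$$
By (P), each $j$ arises from at most $C$ indices $i$. So there are at most $C|S|$ thick indices. Each forms a group by itself, and these groups satisfy properties 2 and 3.

*Step 4: thin indices.* For $Z\subset S$, let $\operatorname{sep}Z=\operatorname{dist}(Z,S\setminus Z)$, with $\operatorname{sep}S=\infty$. If $i$ is thin, then $Z_i$ has at least two points and lies within $1.1\rho_i$ of $w_i$. Hence
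$$0<10\operatorname{diam}Z_i\le\rho_i<\tfrac18\operatorname{sep}Z_i.\tag{11}$$
Any two such sets $Z,Z'$ are nested or disjoint. Otherwise we would have $\operatorname{sep}Z\le\operatorname{diam}Z'$ and $\operatorname{sep}Z'\le\operatorname{diam}Z$, contradicting (11). So fewer than $2|S|$ different sets occur.

Fix one such set $Z$, and consider the thin indices with $Z_i=Z$. Divide them into generations $2^t\le\rho_i<2^{t+1}$, where $t\in\mathbb Z$. By (11) there is a lowest generation, and by (P) each generation has at most $C$ members.

Starting from the lowest, collect consecutive generations into a group. Close the group as soon as its sum $\sum\mu(D_i)$ reaches one, and start a new one. The last group may contain infinitely many indices. Every group has $\sum\mu(D_i)\le C$, which proves property 3. The total number of these groups is at most
$$2|S|+\sum_i\mu(D_i)\le C\mu(\mathbb C).$$

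*Step 5: the sets $J_l$.* By (11), each group from Step 4 can be written as
$$\{i\text{ thin}:Z_i=Z,\ a\le\rho_i<a'\},\qquad a\ge10\operatorname{diam}Z,\quad a'\le\tfrac18\operatorname{sep}Z,$$
where $a'$ may be infinite. Call a member *interior* if $2a\le\rho_i\le a'/3$. By (P), at most $C$ members are not interior.

Suppose that $i$ is interior and $D_j$ meets $D_i$. By (10), $Z$ lies within $10\rho_j$ of $w_j$. Every other point of $S$ is at distance at least $24\rho_i-1.2\rho_i>10\rho_j$ from $w_j$. Thus $Z_j=Z$. Also $a\le\rho_j<a'$, so $j$ is thin and belongs to the same group.

A point with $\nabla\chi_l\ne0$ lies both in a disc of group $l$ and in a disc outside that group. It therefore lies in the disc of a non-interior member. There are at most $C$ such discs, and each meets at most $C$ others. Hence $|J_l|\le C$. ∎

### A.3. Proof of Lemma 2.3

Let $D=D(w,r)$ and $h=-\operatorname{Re}w$. If $D$ does not meet $\mathbb L$, take $b=1$. Otherwise $h>-r$. Let $b_0$ be the product of the $\beta_\lambda$ over the poles of $F$ in $100D$. Its degree is at most $4k$.

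Define $v=k^{-1}(\log|b_0F|)_+$ on $100D\cap\mathbb L$, and $v=0$ on the rest of $100D$. The logarithm of the norm of a holomorphic matrix function is subharmonic, and $|b_0F|\le1$ on the imaginary axis. Hence $v$ and $e^v$ are continuous and subharmonic on $100D$.

We have $e^v\le2+(|F|^{1/k}-2)_+$. On $100D\cap\mathbb L$ we also have $|\operatorname{Re}s|\le h_++100r$. Since $\mu(100D)\le1$,
$$\int_{100D}e^v\,dA\le2\pi(100r)^2+(h_++100r)^2 .$$
The sub-mean value inequality gives
$$e^v\le8+\frac{(h_++100r)^2}{2500\pi r^2}\quad\text{on }50D.\tag{12}$$

*Case $h\ge2r$.* The right-hand side of (12) is at most $8+(h/r)^2\le(h/r)^4$. On $D$ we have $|\beta_w|\le r/h$. So $b=b_0\beta_w^{4k}$ has the required property.

*Case $-r<h<2r$.* Now (12) gives $v\le3$ on $50D$. Put $w_0=\mathrm i\operatorname{Im}w$, so that $D\subset D(w_0,3r)$. On the half-disc $D(w_0,6r)\cap\mathbb L$, the maximum principle bounds $v$ by three times the harmonic measure of the semicircle. That harmonic measure extends harmonically across the diameter by reflection. By scaling,
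$$v(s)\le C|\operatorname{Re}s|/r\quad\text{on }D\cap\mathbb L .$$
For $\lambda=w_0-r$ and $s\in D\cap\mathbb L$,
$$-\log|\beta_\lambda(s)|\ge\frac{1-|\beta_\lambda(s)|^2}2=\frac{2r|\operatorname{Re}s|}{|s+\bar\lambda|^2}\ge\frac{|\operatorname{Re}s|}{8r}.$$
So $b=b_0\beta_\lambda^{C_0k}$ works for a sufficiently large absolute integer $C_0$. ∎

### A.4. Proof of Lemma 2.5

We may assume that $b$ has degree exactly $M\ge1$. Put $U=-\log|b|$ and $a(t)=\tau\{U>t\}$. The set $\{U>t\}$ is relatively compact in $\mathbb L$, and $a$ is positive and continuous.

For all but finitely many $t$, the level set $\Gamma_t=\{U=t\}$ is smooth. The argument principle and the coarea formula give
$$\int_{\Gamma_t}|\nabla U|\,|ds|=2\pi M,\qquad-a'(t)=\int_{\Gamma_t}\frac{|ds|}{(\operatorname{Re}s)^2|\nabla U|}.$$
By the Cauchy–Schwarz inequality, the hyperbolic length $\ell$ of $\Gamma_t$ satisfies $\ell^2\le-2\pi Ma'$.

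The hyperbolic isoperimetric inequality [22] states that a relatively compact set with smooth boundary, area $a$ and perimeter $\ell$ satisfies $\ell^2\ge a(a+4\pi)$. Therefore
$$\frac d{dt}\log\Big(1+\frac{4\pi}{a(t)}\Big)\ge\frac2M .$$
The logarithm is nonnegative, so integration gives $1+4\pi/a(t)\ge e^{2t/M}$.

For $b=\beta_\lambda^M$, the set $\{U>t\}$ is the hyperbolic disc $\{|\beta_\lambda|<e^{-t/M}\}$. Its area is $4\pi/(e^{2t/M}-1)$. ∎

### A.5. Location of the auxiliary poles

Let $\lambda_j$ be the poles of $H$. We show that every pole $\lambda$ used by Algorithm 1 satisfies
$$|\lambda|\le Cn\max_j|\lambda_j|,\qquad|\operatorname{Re}\lambda|\ge\frac{\min_j|\operatorname{Re}\lambda_j|}{Cn}.\tag{13}$$

By (1), $U_H\ge\log2$ on $\operatorname{supp}\mu$. So each $s\in\operatorname{supp}\mu$ satisfies, for some $j$,
$$\frac{4|\operatorname{Re}s||\operatorname{Re}\lambda_j|}{|s+\bar\lambda_j|^2}=1-|\beta_{\lambda_j}(s)|^2\ge1-4^{-1/n}\ge\frac3{4n}.$$
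Since $|s+\bar\lambda_j|\ge|\operatorname{Re}s|+|\operatorname{Re}\lambda_j|$, the bounds (13) hold on $\operatorname{supp}\mu$.

The auxiliary pole of $D_i$ has $|\operatorname{Re}\lambda|\ge r_i$, and it lies within $Cr_i$ of $S\subset\operatorname{supp}\mu$. This gives the second bound.

For the first bound, let $R=\max_{s\in\operatorname{supp}\mu}|s|$. Every index with $|w_i|>CR$ is thin, has $Z_i=S$, and lies beyond the last generation of positive mass. All these indices belong to one group. Hence each $\chi_l$ is constant outside a disc $D(0,CR)$, and every $i\in J_l$ has $|w_i|+r_i\le CR$. ∎
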